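# Estimating normalizing constants of multimodal distributions from fewer samples than modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing the normalizing constant $Z$ of a density is the basic step in comparing Bayesian models and in evaluating energy-based ones. Existing guarantees for sampling and integrating mixtures account for the modes one at a time, so their cost grows with the number of modes. We consider an arbitrary mixture of $k$ log-concave distributions with polynomially bounded condition numbers, given by an evaluation oracle and $n$ samples. We assume nothing about separation, weights or smoothness. From one sample, and in polynomial time that does not depend on $k$, we compute a stochastic lower bound on $Z$ whose expected logarithmic error is essentially at most $\ln k$. From $n\gtrsim\ln k$ samples we approximate $Z$ within a factor $O(1+k/n^2)$, and $O(\sqrt k/\varepsilon+\varepsilon^{-2}\ln(1/\varepsilon))$ samples give relative error $\varepsilon$. Both $k/n^2$ and $\sqrt k/\varepsilon$ are optimal for algorithms that make subexponentially many queries. Throughout, $\ln k$ can be replaced by the mutual information between a sample and its component, and our confidence intervals are valid for every density.

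## 1 Introduction

Many models in statistics and machine learning are specified by a density that is known only up to a constant. For a Bayesian posterior this constant is the marginal likelihood. For an energy-based model it converts energies into likelihoods. It can be approximated in polynomial time when the density is log-concave [DFK91, LV06], and much less is known when the density is multimodal.

The usual theoretical model of multimodality is a mixture of $k$ well-behaved components. Known algorithms for this model must reach nearly all of its mass. They either assume that tempering finds every component [GLR18], or take advice that covers the components [KLV25, LS25]. This is restrictive because $k$ is often enormous. Relabeling $m$ hidden units or clusters already produces $m!$ copies of each posterior mode.

In this work, we determine how well the normalizing constant can be computed when most of the modes are never seen.

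### 1.1 Problem setting

Let $f:\mathbb R^d\to[0,\infty)$ satisfy $0<Z:=\int f<\infty$, and let $\pi=f/Z$. An algorithm may evaluate $f$ at any point, and it receives independent samples from $\pi$. We count evaluations of $f$, real arithmetic operations and draws of uniform random numbers. We suppose that $\pi$ is a mixture of log-concave densities. The algorithm is not given the components, their weights, their number, or the labels of the samples.

Some advice is necessary, since finding a narrow mode can take exponentially many queries [GLR18]. Samples are a standard form of advice. If a parameter is drawn from the prior and data are simulated from it, then the parameter is one exact sample from the posterior [GGA15]. The training examples of a well-specified energy-based model are samples from that model. We ask:

> Given $n$ samples from a mixture of $k$ log-concave distributions, where $n$ may be far smaller than $k$, how accurately can $Z$ be computed in time polynomial in $d$ and $n$?

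The answer is easy to guess when the components are far apart and equally weighted. A local Markov chain started at a sample measures the mass $Z/k$ of one component. Two samples share a component with probability $1/k$, so counting coincidences reveals $k$ once $n\gtrsim\sqrt k$.

When components overlap, the chain drifts through an unknown and possibly exponential number of them. It need not be near equilibrium on any fixed collection of them at any time. It is then unclear what mass is being measured, or what a coincidence is.

### 1.2 Prior work on multimodal guarantees

Three works are closest to our setting. Ge, Lee and Risteski [GLR18] analyze simulated tempering, with partition functions estimated along the way. Their components are translates of one smooth, strongly log-concave density, and their running time is polynomial in $1/w_{\min}\ge k$, where $w_{\min}$ is the smallest weight. Lee and Santana-Gijzen [LS25] allow different shapes. They need a warm start for each component, and each component must keep a fraction $c_{\rm tilt}\le w_{\min}$ of the mass when the target is tilted towards its warm start. Their running time is polynomial in $1/c_{\rm tilt}$. Koehler, Lee and Vuong [KLV25] show that a Markov chain initialized at $\widetilde O(k/\varepsilon^2)$ samples produces fresh samples. Their components need only satisfy a Poincaré inequality, but they do not estimate $Z$.

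Reverse annealing and bidirectional Monte Carlo use data or exact samples to bound normalizing constants [BGS15, GGA15]. The quality of these bounds depends on the annealing path. The general complexity bounds for annealing in [GTC25] involve the action of that path, which can be exponentially large for a bimodal target. Chib's estimator [Chi95] multiplies conditional probabilities estimated from Markov chain runs. Neal [Nea99] observed that it loses a factor equal to the number of symmetric modes when the chain stays in one of them.

When the components are $k$ distinguishable atoms, our problem is sum estimation from proportional samples. Its sample complexity is of order $\sqrt k/\varepsilon$ [MPX07, BT22], and the use of coincidences goes back at least to Ma [Ma81]. Those algorithms read off the weight of an atom and test two samples for equality. Neither operation is available to us.

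### 1.3 Our contributions

We show that overlapping log-concave components require no more samples than atoms do, up to constants and a term independent of $k$. We also give the optimal approximation factor below the coincidence threshold. The running time is $n^2$ times a polynomial that does not involve $k$. To our knowledge, these are the first guarantees for general log-concave mixtures with either a running time independent of $k$ or a number of samples sublinear in $k$.

Our estimator is built from classical parts. It is a sequential scheme in the style of [RR55, Knu75, JVV86], it satisfies an identity of the type found by Crooks [Cro99], and we combine its runs by bridge sampling [Ben76, MW96]. The main new step is Lemma 5.1, which bounds the empirical entropy of a chain that need not mix. Summing it over the stages of the algorithm, we pay for multimodality only once, through an additive entropy term. Additive costs of this kind appear in the log-Sobolev inequality for mixtures of Lee, Lu and Tan [LLT22, Lemma 5.1] and in Austin's study of mixtures of product measures [Aus20].

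## 2 Main results

We allow continuous mixtures.

**Assumption 1 (Log-concave mixture).** We have $\pi=\int\pi_\theta\,\mu(d\theta)$ for a probability measure $\mu$ and log-concave densities $\pi_\theta$. For $\Theta\sim\mu$ and $X\sim\pi_\Theta$, we write $\mathcal I=I(\Theta;X)$ for the mutual information.

If there are $k$ components, then $\mathcal I\le H(\Theta)\le\ln k$. The algorithm does not know $\mathcal I$.

**Assumption 2 (Scales).** For known $\kappa,r,R$, we have $\mathbb E_\pi\|X\|^2\le R^2$, and each $\theta$ has a scale $\sigma_\theta\ge r$ with
$$\sigma_\theta^2I_d\preceq\operatorname{Cov}(\pi_\theta)\preceq\kappa\sigma_\theta^2I_d .$$

Our bounds are logarithmic in $R/r$, so the sizes of the components and the distances between them may vary exponentially. The components need not be smooth. For example, they may be uniform on convex bodies.

To describe the algorithm, take a cube $Q=[-D,D)^d$ and bisect it $L$ times, cycling through the coordinates. This gives nested partitions of $Q$ into *cells* at levels $0,\dots,L$. The cells at level $L$ are the *leaves*. We treat $Q^c$ as one more cell at every level, but not as a leaf. Let $U_\ell(x)$ be the level-$\ell$ cell containing $x$.

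Fix a symmetric proposal density $q$. The kernel $P_\ell$ proposes $x'=x+v$ with $v\sim q$. It rejects if $x'\notin U_\ell(x)$, and otherwise accepts with probability $\min\{1,f(x')/f(x)\}$. On $Q^c$ it does not move. The parameters $D,L,q$ and the run length $N$ are chosen in Sections 6 and 7.

---

**Algorithm 1: Descent**

INPUT: A start $y$ with $f(y)>0$. A *guided* descent also has a target $x$ with $f(x)>0$. A *free* descent has no target.

1. If the start or the target is outside $Q$, return $0$ (free) or $\infty$ (guided).
2. Set $W=1$. For $\ell=0,\dots,L-1$:
   - Run $P_\ell$ from $y_1=y$ to obtain $y_1,\dots,y_N$.
   - Free: choose $j$ uniformly from $\{1,\dots,N\}$. Guided: choose $j$ uniformly among the indices with $y_j\in U_{\ell+1}(x)$, and return $\infty$ if there is none.
   - Let $w_\ell$ be the fraction of $y_1,\dots,y_N$ lying in $U_{\ell+1}(y_j)$. Set $W\leftarrow Ww_\ell$ and $y\leftarrow y_j$.
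3. Call the final point $y^*$ and its leaf $C$. In a free descent, draw $x$ uniformly from $C$, and return $0$ with probability $1-\min\{1,f(x)/f(y^*)\}$.
4. Return $|C|\max\{f(x),f(y^*)\}/W$.

---

We write $V(y)$ for the output of a free descent and $\widetilde V(x,y)$ for that of a guided descent.

**Theorem 2.1 (One sample).** *For every $f$, every choice of parameters and every start $y$, we have $\mathbb EV(y)\le Z$.*

*Suppose that Assumptions 1 and 2 hold, and let $0<\eta\le\frac12$. There are parameters, depending only on $d,\kappa,r,R,\eta$, such that a descent takes time $\operatorname{poly}(d,\kappa,\ln(2R/r),1/\eta)$ and, for $Y\sim\pi$ and $V=V(Y)$,*
$$\mathbb P(V=0)\le\eta,\qquad \mathbb E[\ln V\mid V>0]\ \ge\ \ln Z-\mathcal I-\eta .$$

In particular, one sample determines $\frac1d\ln Z$ up to $o(1)$ in probability whenever $k=e^{o(d)}$. With more samples, we compare free descents with descents guided from one sample to another.

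---

**Algorithm 2: Confidence interval**

INPUT: Independent samples $X_1,\dots,X_n,Y_1,\dots,Y_n\sim\pi$, and an accuracy $\varepsilon$.

1. With independent randomness, compute $V_j=V(Y_j)$ and $\widetilde V_{ij}=\widetilde V(X_i,Y_j)$ for all $i,j$.
2. Let $\lambda=\varepsilon^2n^2/800$. For $z>0$, define the following, where terms with $\widetilde V_{ij}=\infty$ are zero:
$$S(z)=\frac1n\sum_j\ln\Big(1+\frac{\lambda V_j}z\Big),\qquad T(z)=\frac1{n^2}\sum_{i,j}\frac z{\widetilde V_{ij}}\ln\Big(1+\frac{\lambda\widetilde V_{ij}}z\Big).$$
3. Return
$$Z_-=\inf\{z:S(z)\le(1+\varepsilon)T(z)+\varepsilon\},\qquad Z_+=\sup\{z:T(z)\le(1+\varepsilon)S(z)+\varepsilon\}.$$

---

The function $S$ is non-increasing and $T$ is non-decreasing, so the endpoints can be located by bisection. We allow $Z_-=0$ and $Z_+=\infty$.

**Theorem 2.2 (Many samples).** *There is a universal constant $C_0$ with the following property. Let $0<\varepsilon\le\frac14$ and $n\ge C_0\varepsilon^{-2}\ln(1/\varepsilon)$. Each conclusion below holds with probability at least $0.95$.*

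1. *For every $f$ and every choice of parameters, $Z_-\le Z\le Z_+$.*

*Now suppose that Assumptions 1 and 2 hold, and use the parameters of Theorem 2.1 with $\eta=\frac12$.*

2. *If $n\ge C_0\mathcal I/\varepsilon^2$, then $Z_-\ge Z\cdot\min\{1-3\varepsilon,\ \varepsilon^2n^2e^{-\mathcal I}/C_0\}$.*
3. *If $n\ge C_0e^{\mathcal I/2}/\varepsilon$, then $Z_-\ge(1-3\varepsilon)Z$ and $Z_+\le(1+4\varepsilon)Z$.*

For $k$ components and $\varepsilon=\frac14$, parts 1 and 2 give the approximation factor $O(1+k/n^2)$. Part 3 gives small relative error while almost all components may contain no sample. Since part 1 needs no structural assumption, a short interval certifies its own accuracy.

These rates cannot be improved.

**Theorem 2.3 (Lower bounds).** *Let $\mathcal F_k$ consist of the indicator functions of nonempty unions of at most $k$ lattice unit cubes in $[0,2\lceil k^{1/d}\rceil)^d$. Consider an algorithm that uses $n$ samples and at most $2^d/100$ queries, and outputs $\widehat Z$.*

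1. *If $0<\gamma\le1$ and $\mathbb P(\gamma Z\le\widehat Z\le Z)\ge\frac23$ for all $f\in\mathcal F_k$, then $\gamma\le5n^2/k$.*
2. *If $\varepsilon\le\frac1{10}$, $k\ge\varepsilon^{-2}$, and $\mathbb P(|\widehat Z-Z|\le\varepsilon Z)\ge\frac23$ for all $f\in\mathcal F_k$, then $n\ge\sqrt k/(40\varepsilon)$.*

These instances satisfy our assumptions with $\kappa=1$, $r^2=\frac1{12}$ and $R=2\lceil k^{1/d}\rceil\sqrt d$. Thus the approximation factor is optimal up to a constant for all $n\gtrsim\ln k$. The sample complexity is optimal up to a constant when $k\ge\varepsilon^{-2}\ln^2(1/\varepsilon)$.

We record two further consequences.

**Corollary 2.4 (Gaussian smoothing).** *Let $\pi$ be the law of $X_0+\sigma\xi$, where $\xi\sim N(0,I_d)$ is independent of $X_0$, and let $\mathbb E_\pi\|X\|^2\le R^2$. Suppose that $\mathcal N$ balls of radius $\sigma$ cover the support of $X_0$. Then Theorems 2.1 and 2.2 apply with $\kappa=1$, $r=\sigma$ and $\mathcal I\le\ln\mathcal N+\frac12$.*

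**Corollary 2.5 (Spin systems).** *Let $\pi=\int\pi_\theta\,\mu(d\theta)$ on $\{0,1\}^d$. Suppose that each $\pi_\theta$, conditioned on any feasible values of an initial segment of the coordinates, satisfies a Poincaré inequality with a known constant $\Lambda$ for the single-flip Metropolis chain. Then Theorems 2.1 and 2.2 hold, and a descent takes time $\operatorname{poly}(d,\Lambda,1/\eta)$.*

We have not optimized the polynomial running time, and its degree is large. We do not know whether the dependence on $\kappa$ can be made logarithmic.

## 3 Proof overview

If each chain $P_\ell$ mixed within its cell, then $W$ would approximate the probability of the final leaf, and $V$ would approximate $Z$. We never show that any of these chains mixes.

In Section 4 we prove identities that hold for every $f$. A free descent started from $\pi$ has law $\pi$ at each level. The laws of $V$ and $\widetilde V$ are related by the explicit factor $Z/\widetilde V$. This lets $1/\widetilde V(x,y)$ serve as a weighted coincidence count.

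In Section 5 we bound the error. The expected value of $\ln(1/w_\ell)$ is the expected entropy of the empirical frequency with which the trajectory visits the two halves of its cell. We show that this is almost at least the entropy of the choice of half *given the component*. Movement within a component is fast, and movement between components can only raise the entropy, by concavity. The chain rule then bounds the total deficit over all levels by $\mathcal I$.

This argument needs only a weak Poincaré inequality for the components, averaged over components and cells. We prove it in Section 6.

In Section 7 we pass to many samples. We control only the mean of $\ln(Z/V)$, and not its upper tail. The test function $\ln(1+\lambda V/z)$ is chosen because it is convex in $\ln V$, so the mean suffices. The corresponding terms of $T$ are bounded by $\lambda$, which allows $\lambda$ to be of order $\varepsilon^2n^2$. Section 8 proves the lower bounds.

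### Notation and definitions

We write $|C|$ for the volume of $C$, and $p(C)=\int_Cp$ for a density $p$. Entropy $H$ and mutual information are in nats. The binary entropy $h(t)=-t\ln t-(1-t)\ln(1-t)$ is concave and symmetric, and it vanishes at $0$ and $1$. Hence
$$|h(t)-h(t')|\le h(|t-t'|)\le2\sqrt{|t-t'|}.\tag{1}$$

For a density $p$ and a bounded function $\psi$, define
$$\mathcal E^p_\ell(\psi)=\frac12\sum_C\int_C\!\int_C\min\{p(x),p(y)\}\,q(y-x)\,(\psi(x)-\psi(y))^2\,dx\,dy,$$
where the sum is over the level-$\ell$ cells in $Q$. The kernel $P_\ell$ is reversible for $\pi$, and $\mathcal E^\pi_\ell(\psi)=\langle\psi,\psi-P_\ell\psi\rangle_{L^2(\pi)}$. We also define
$$\alpha(p)=1-\sum_{\text{leaves }C}\frac1{|C|}\int_C\!\int_C\min\{p(x),p(y)\}\,dx\,dy .$$

A minimum of averages is at least the average of the minima. So for any mixture,
$$\mathcal E^\pi_\ell(\psi)\ge\int\mathcal E^{\pi_\theta}_\ell(\psi)\,\mu(d\theta),\qquad \alpha(\pi)\le\int\alpha(\pi_\theta)\,\mu(d\theta).\tag{2}$$
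The first inequality is the usual starting point for decomposing a Markov chain along a mixture [MR02, GLR18, Qin26].

When a free descent starts at $y\notin Q$, we regard all its trajectories as constant, so that $w_\ell=W=1$ and $y^*=y$.

## 4 Descents for an arbitrary density

This section makes no assumption on $f$.

**Lemma 4.1.**

1. *In a free descent started from $Y\sim\pi$, the trajectory at level $\ell$ is a stationary chain with kernel $P_\ell$. Moreover, $y^*\sim\pi$ and $\mathbb P(V(Y)=0)=\alpha(\pi)$.*
2. *Fix a start $y$ and a leaf $C$. Let $\mathbb E_y$ refer to the free descent, and $\mathbb E_y^C$ to step 2 of a descent guided to $C$. For measurable $F\ge0$,*
$$\mathbb E_y\big[F(y^*,W)\mathbf 1\{y^*\in C\}\big]=\mathbb E_y^C\big[W F(y^*,W)\big],\tag{3}$$
*where a guided descent that stops early contributes zero.*

*Proof.* The kernel $P_\ell$ preserves $\pi$, and the free choice of $j$ is independent of the trajectory. By induction, the current point has law $\pi$ at each level. Steps 1 and 3 then return zero with total probability $\alpha(\pi)$.

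For part 2, both sides vanish if $y\notin Q$. Otherwise, call an index at level $\ell$ admissible if its point lies in the level-$(\ell+1)$ cell containing $C$. The chains never leave their cells, so a free descent ends in $C$ exactly when every index it chooses is admissible. An admissible index has probability $1/N$ in the free descent and $1/(Nw_\ell)$ in the guided one. Both descents generate trajectories with the same kernels. The ratio of their laws on this event is therefore $\prod_\ell w_\ell=W$. ∎

**Lemma 4.2 (Coincidence identity).** *Let $X,Y\sim\pi$, and let $\phi:[0,\infty)\to[0,\infty)$ be measurable with $\phi(0)=0$. For every start $y$,*
$$\mathbb E\,\phi(V(y))=Z\cdot\mathbb E\bigg[\frac{\phi(\widetilde V(X,y))}{\widetilde V(X,y)}\bigg],\tag{4}$$
*where the ratio is zero if $\widetilde V=\infty$. Moreover, for all $x,y$ with $f(x),f(y)>0$,*
$$\mathbb EV(y)\le Z,\qquad \mathbb E\frac1{\widetilde V(X,y)}\le\frac1Z,\qquad \mathbb E\frac1{\widetilde V(x,Y)}\le\frac1Z.\tag{5}$$

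*Proof.* For $x$ in the leaf $C$ of $y^*$, let $v(x)=|C|\max\{f(x),f(y^*)\}/W$. Then
$$\frac W{|C|}\min\Big\{1,\frac{f(x)}{f(y^*)}\Big\}=\frac{f(x)}{v(x)}.$$
Integrating over step 3 and applying (3) gives
$$\mathbb E\,\phi(V(y))=\sum_C\mathbb E_y^C\bigg[\int_C\frac W{|C|}\min\Big\{1,\frac{f(x)}{f(y^*)}\Big\}\phi(v(x))\,dx\bigg]=\sum_C\int_Cf(x)\,\mathbb E_y^C\bigg[\frac{\phi(v(x))}{v(x)}\bigg]dx.$$
This is (4). The choices $\phi(v)=v$ and $\phi(v)=\mathbf 1\{v>0\}$ give the first two bounds in (5).

For the third, we may assume that $x$ lies in a leaf $C$. By (3), and since $y^*\sim\pi$ in a free descent from $Y$,
$$\mathbb E\frac1{\widetilde V(x,Y)}=\int_C\frac{\pi(u)\,du}{|C|\max\{f(x),f(u)\}}\le\frac1Z.\qquad∎$$

## 5 Bounding the information loss

In this section $\pi=\int\pi_\theta\,\mu(d\theta)$ is any mixture, $(\Theta,X)$ is as in Assumption 1, and $U_\ell=U_\ell(X)$. We replace log-concavity by the following condition.

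**Assumption 3 (Local mixing on average).** There are $\Lambda\ge1$ and $0<\zeta\le\frac12$ such that $\alpha(\pi)\le\zeta$ and, for all $\ell<L$ and all measurable $\psi$ with $|\psi|\le1$,
$$\mathbb E\operatorname{Var}(\psi(X)\mid\Theta,U_\ell)\le\Lambda\,\mathcal E_\ell^\pi(\psi)+\zeta.\tag{6}$$

**Lemma 5.1 (Empirical entropy without mixing).** *Suppose that Assumption 3 holds and $N\ge4\Lambda/\zeta$. In a free descent started from $\pi$, for every $\ell<L$,*
$$\mathbb E\ln\frac1{w_\ell}\ \ge\ H(U_{\ell+1}\mid\Theta,U_\ell)-3\zeta^{1/8}.$$

*Proof.* Let $\chi(x)\in\{0,1\}$ indicate which half of $U_\ell(x)$ contains $x$, with $\chi=0$ on $Q^c$. Define
$$g=\mathbb E[\chi(X)\mid\Theta,U_\ell],\qquad \bar g(x)=\mathbb E[g\mid X=x],\qquad u=\chi-\bar g.$$
Then $0\le\bar g\le1$, $|u|\le1$, and $\mathbb Eh(g)=H(U_{\ell+1}\mid\Theta,U_\ell)$.

We first show that time averages of $u$ are small, by a duality argument in the style of [KV86]. For $|\psi|\le1$, Cauchy–Schwarz and (6) give
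$$\begin{aligned}\langle u,\psi\rangle_{L^2(\pi)}&=\mathbb E[(\chi(X)-g)\psi(X)]\\&=\mathbb E\operatorname{Cov}(\chi(X),\psi(X)\mid\Theta,U_\ell)\le\tfrac12\sqrt{\Lambda\mathcal E_\ell^\pi(\psi)+\zeta}.\end{aligned}\tag{7}$$

For the level-$\ell$ trajectory, let $\hat p=\frac1N\sum_j\chi(y_j)$ and $\bar p=\frac1N\sum_j\bar g(y_j)$. By stationarity,
$$\mathbb E(\hat p-\bar p)^2=\langle u,\psi\rangle_{L^2(\pi)},\qquad\text{where }\psi=\sum_{t=0}^{N-1}c_tP_\ell^tu,$$
with $c_0=1/N$ and $c_t=2(N-t)/N^2$ for $1\le t<N$. These coefficients sum to one, so $|\psi|\le1$. Setting $c_{-1}=c_N=0$, we have
$$\psi-P_\ell\psi=\sum_{t=0}^N(c_t-c_{t-1})P_\ell^tu.$$
The sequence $(c_t)$ is unimodal and bounded by $2/N$, so $\sum_t|c_t-c_{t-1}|\le4/N$. Thus $\mathcal E_\ell^\pi(\psi)\le4/N$, and (7) yields
$$\mathbb E(\hat p-\bar p)^2\le\tfrac12\sqrt{2\zeta}\le\sqrt\zeta.\tag{8}$$

Given the trajectory, the chosen point has $\chi=1$ with probability $\hat p$, and in that case $w_\ell=\hat p$. Otherwise $w_\ell=1-\hat p$. Hence $\mathbb E\ln(1/w_\ell)=\mathbb Eh(\hat p)$. By (1), (8) and Jensen's inequality,
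$$\mathbb Eh(\hat p)\ge\mathbb Eh(\bar p)-2\zeta^{1/8}.$$
Finally, we apply the concavity of $h$ to the time average and then to the conditional expectation:
$$\mathbb Eh(\bar p)\ge\mathbb Eh(\bar g(X))\ge\mathbb Eh(g).\qquad∎$$

**Theorem 5.2.** *Suppose that Assumption 3 holds, $L\ge1$ and $N\ge4\Lambda/\zeta$. For $Y\sim\pi$ and $V=V(Y)$, we have $\mathbb P(V=0)\le\zeta$ and*
$$\mathbb E[\ln(Z/V)\mid V>0]\le\mathcal I+18L\zeta^{1/8}.$$

*Proof.* Let $A=\{V>0\}$ and $\alpha=\alpha(\pi)$. By Lemma 4.1, $\mathbb P(A^c)=\alpha\le\zeta$. Let $C=U_L(y^*)$. On $A$ we have $\ln(Z/V)=\iota_1+\iota_2$, where
$$\iota_1=\ln\frac W{\pi(C)},\qquad \iota_2=\ln\frac{\pi(C)}{|C|\max\{\pi(x),\pi(y^*)\}},$$
and $x$ is the point drawn in step 3. The variable $\iota_1$ is also defined on $A^c$, and it is bounded almost surely.

Since $y^*\sim\pi$, we have $\mathbb E\ln(1/\pi(C))=H(U_L)$. The partitions are nested, so the chain rule gives
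$$H(U_L\mid\Theta)=H(U_0\mid\Theta)+\sum_{\ell<L}H(U_{\ell+1}\mid\Theta,U_\ell).$$
Also $\pi(Q^c)\le\alpha$, so $H(U_0\mid\Theta)\le h(\pi(Q^c))\le2\sqrt\zeta$. Write $I_L=I(\Theta;U_L)$. Summing Lemma 5.1 over the levels gives
$$\mathbb E\iota_1\le I_L+2\sqrt\zeta+3L\zeta^{1/8}.\tag{9}$$

Next we condition on $A$. For each level-$L$ cell $C'$ we have $\mathbb E[\mathbf 1\{y^*\in C'\}/W]\le1$. This follows from (3) for a leaf, and from $W=1$ for $Q^c$. Therefore $\mathbb Ee^{-\iota_1}\le1$, and Jensen's inequality on $A^c$ gives
$$\mathbb E[-\iota_1\mathbf 1_{A^c}]\le\alpha\ln(1/\alpha).\tag{10}$$

For the second term, reading $0/0$ as $0$,
$$\mathbb E[e^{\iota_2}\mathbf 1_A]=\sum_{\text{leaves }C'}\frac{\pi(C')}{|C'|^2}\int_{C'}\!\int_{C'}\frac{\min\{\pi(x),\pi(y)\}}{\max\{\pi(x),\pi(y)\}}\,dx\,dy\le1.$$
Hence $\mathbb E[\iota_2\mid A]\le\ln\frac1{1-\alpha}$. Together with (9) and (10), this gives
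$$\mathbb E[\ln(Z/V)\mid A]\le\frac{I_L+2\sqrt\zeta+3L\zeta^{1/8}+h(\alpha)}{1-\alpha}\le I_L+2\zeta I_L+8\sqrt\zeta+6L\zeta^{1/8}.$$
We bound the first occurrence of $I_L$ by $\mathcal I$, using data processing, and the second by $\ln(2^L+1)\le2L$. ∎

## 6 Local mixing for log-concave components

We now verify Assumption 3. Given $0<\tau\le\frac1{34}$, set
$$b=2d+2\ln\frac1\tau,\qquad \beta=\frac{\tau^2}{4db(d+b)},\qquad D=\frac R{\sqrt\tau}.$$
Let $s_\ell$ be the shortest side of a level-$\ell$ cell in $Q$. Every side of such a cell is $s_\ell$ or $2s_\ell$. Let $L$ be the smallest positive multiple of $d$ with $\sqrt d\,s_L\le\beta r$.

Let $q_\rho$ be the density of $\rho v$, where the coordinates of $v$ are independent with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. Each coordinate can be sampled as the median of five uniform points. Let $M$ be the smallest integer with $2D2^{-M}\le\beta s_L/d$, and use the proposal
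$$q=\frac1M\sum_{j=1}^Mq_{2D2^{-j}}.$$
Both $L/d$ and $M$ are $O(\ln(2dR/(r\tau)))$.

### 6.1 Auxiliary bounds

We use three standard facts.

- **(F1)** One-dimensional marginals of a log-concave density are log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ [LV07, Lemma 5.5].
- **(F2)** A convex body $K\subset\mathbb R^d$ contains an ellipsoid $E$, with center $c$, such that $K\subset c+d(E-c)$. This is John's theorem.
- **(F3)** If $p$ is a log-concave probability density supported on a convex set of diameter at most $\Delta$, then $\operatorname{Var}_p(\varphi)\le\Delta^2\,\mathbb E_p\|\nabla\varphi\|^2$ for all $\varphi\in C^1(\mathbb R^d)$. This is the weighted Payne–Weinberger inequality [FNT12], with a weaker constant.

The first lemma discards the tails of a component and the region where its density falls quickly.

**Lemma 6.1 (Convex core).** *Let $p$ be an upper semicontinuous log-concave density with $\sigma^2I_d\preceq\operatorname{Cov}(p)\preceq\kappa\sigma^2I_d$. There is a convex set $G$ with $p(G)\ge1-3\tau$ and diameter at most $2\sigma\sqrt{\kappa d/\tau}$, such that*
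$$p(x+v)\ge e^{-\tau}p(x)\qquad\text{for all }x\in G\text{ and }\|v\|\le\beta\sigma.\tag{11}$$

*Proof.* Let $p$ attain its maximum $p_*$ at $x_0$. Integrating $p(\frac{x+x_0}2)\ge\sqrt{p_*p(x)}$ gives $\int\sqrt{p_*p}\le2^d$. Hence the set $\{p<e^{-b}p_*\}$ has mass at most $2^de^{-b/2}\le\tau$.

Let $K$ be the intersection of $\{p\ge e^{-b}p_*\}$ with the closed ball of radius $\sigma\sqrt{\kappa d/\tau}$ about the mean. By Chebyshev's inequality, $p(K)\ge1-2\tau\ge\frac12$. By (F1), $K$ has width at least $\sigma/2$ in every direction. By (F2), it contains a ball of radius $a=\sigma/(4d)$, with center $c$.

Set $t=\tau/(d+b)$ and $G=(1-t)K+tc\subset K$. For $x\in K$, log-concavity gives $p((1-t)x+tc)\ge e^{-tb}p(x)$. Therefore
$$p(G)\ge(1-t)^de^{-tb}p(K)\ge(1-\tau)(1-2\tau)\ge1-3\tau.$$

For $x\in G$, the ball of radius $ta$ about $x$ lies in $K$. Let $0<\|v\|\le\beta\sigma$ and $\gamma=\|v\|/(ta)$, so that $\gamma\le\tau/b$. Then $x+v/\gamma\in K$, and
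$$p(x+v)\ge p(x)^{1-\gamma}(e^{-b}p_*)^\gamma\ge e^{-\tau}p(x).\qquad∎$$

**Lemma 6.2 (Poincaré inequality for small jumps).** *Let $X$ have a log-concave density supported on a convex set of diameter at most $\Delta$, and let $v\sim q_\rho$ be independent of $X$. For bounded measurable $\psi:\mathbb R^d\to\mathbb R$,*
$$\operatorname{Var}\psi(X)\le\Big(2+\frac{20\Delta^2}{\rho^2}\Big)\,\mathbb E(\psi(X+v)-\psi(X))^2.$$

*Proof.* Let $\varphi(x)=\mathbb E\psi(x+v)$ and $J(x)=\mathbb E(\psi(x+v)-\psi(x))^2$. Then $(\varphi-\psi)^2\le J$. The density $q_\rho$ is $C^1$ and compactly supported, so $\varphi$ is $C^1$.

The vector $\nabla\ln q_\rho(v)$ has independent coordinates of mean zero. Each has variance $\rho^{-2}\int_{-1}^115t^2\,dt=10/\rho^2$. Since
$$\nabla\varphi(x)=-\mathbb E[(\psi(x+v)-\psi(x))\nabla\ln q_\rho(v)],$$
Cauchy–Schwarz in each unit direction gives $\|\nabla\varphi\|^2\le10J/\rho^2$. Now apply (F3) to $\varphi$, and use $\operatorname{Var}\psi(X)\le2\operatorname{Var}\varphi(X)+2\mathbb EJ(X)$. ∎

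### 6.2 The averaged Poincaré inequality

**Lemma 6.3.** *Under Assumptions 1 and 2, Assumption 3 holds with $\zeta=17\tau$ and $\Lambda=88M\Gamma^2$, where $\Gamma=4d\sqrt{\kappa d/\tau}/\beta$.*

*Proof.* Fix a component $p=\pi_\theta$ with scale $\sigma$. After changing it on a null set, we may apply Lemma 6.1 to obtain $G$. Fix a level $\ell$, and let $\bar s=\min\{s_\ell,\sigma\}$. Since $s_L\le\bar s\le2D$, one of the $M$ step sizes satisfies
$$\frac{\beta\bar s}{2d}<\rho\le\frac{\beta\bar s}d.$$

For a level-$\ell$ cell $C\subset Q$, let $G_C$ consist of the points of $G\cap C$ at distance more than $\rho$ from every face of $C$. This set is convex, and its diameter is at most
$$\min\big\{2\sqrt d\,s_\ell,\ 2\sigma\sqrt{\kappa d/\tau}\big\}\le2\bar s\sqrt{\kappa d/\tau}\le\Gamma\rho.$$

We first bound the mass outside these sets. A unimodal density $p_1$ on $\mathbb R$ satisfies $\sum_{j\in\mathbb Z}p_1(t+js)\le\sup p_1+1/s$. Indeed, every term except a largest one is at most the average of $p_1$ over the adjacent interval on the side of that largest term. By (F1), a given coordinate is therefore within $\rho$ of its grid with probability at most $2\rho(1/\sigma+1/s_\ell)\le4\beta/d$. Summing over the coordinates and using $4\beta\le\tau$,
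$$\sum_{C\subset Q}p(C\setminus G_C)\le4\tau.\tag{12}$$

Let $|\psi|\le1$. Centering $\psi$ at its mean on $G_C$, or at zero if $p(G_C)=0$, gives
$$p(C)\operatorname{Var}_{p(\cdot\mid C)}\psi\le p(G_C)\operatorname{Var}_{p(\cdot\mid G_C)}\psi+4p(C\setminus G_C).$$
Terms with zero mass are read as zero. If $x\in G_C$ and $q_\rho(y-x)>0$, then $y\in C$ and $\|y-x\|\le\sqrt d\rho\le\beta\sigma$. By (11), $p(x)\le2\min\{p(x),p(y)\}$. Lemma 6.2 now gives
$$p(G_C)\operatorname{Var}_{p(\cdot\mid G_C)}\psi\le44\Gamma^2\int_C\!\int_C\min\{p(x),p(y)\}\,q_\rho(y-x)(\psi(x)-\psi(y))^2\,dx\,dy.$$

We sum over the cells, using $q_\rho\le Mq$ and (12), and bound the variance on $Q^c$ by one. This gives
$$\mathbb E_p\operatorname{Var}_p(\psi\mid U_\ell)\le88M\Gamma^2\,\mathcal E_\ell^p(\psi)+16\tau+p(Q^c).$$
Markov's inequality gives $\pi(Q^c)\le R^2/D^2=\tau$. Averaging over $\theta$ and applying (2) proves (6).

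Finally, each leaf has diameter at most $\beta r\le\beta\sigma$. By (11),
$$\alpha(p)\le1-e^{-\tau}p(G\cap Q)\le4\tau+p(Q^c).$$
Hence $\alpha(\pi)\le5\tau$ by (2). ∎

## 7 Guarantees for mixtures

### 7.1 Guarantees from one sample

*Proof of Theorem 2.1.* The first assertion is part of (5). For the second, use the parameters of Section 6. Since $L=O(d\ln(2dR/(r\tau)))$, we can choose $\tau$ with
$$1/\tau=\operatorname{poly}(d,\ln(2R/r),1/\eta)\qquad\text{and}\qquad18L(17\tau)^{1/8}\le\eta.$$
Take $\Lambda,\zeta$ from Lemma 6.3, and let $N=\lceil4\Lambda/\zeta\rceil$. Then $\zeta\le\eta$, and Theorem 5.2 gives both bounds. A descent makes at most $LN$ Metropolis steps, and $LN$ is polynomial in the stated parameters. ∎

### 7.2 Guarantees from many samples

Fix $z=sZ$ with $0<s\le2$. Let $V=V(Y)$ for $Y\sim\pi$, and define
$$\phi(v)=\ln(1+\lambda v/z),\qquad m=\mathbb E\phi(V),\qquad K_s=2\ln(1+\lambda/s).$$
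By (4), $\mathbb ES(z)=m$ and $\mathbb ET(z)=sm$. The next lemma holds for every $f$.

**Lemma 7.1.** *If $n\ge14400(K_s+3)/\varepsilon^2$, then with probability at least $0.98$,*
$$|S(z)-m|\le\frac\varepsilon4(m+1)\qquad\text{and}\qquad|T(z)-sm|\le\frac\varepsilon4(m+1).\tag{13}$$

*Proof.* Let $m_2=\mathbb E\phi(V)^2$. By (5), $\mathbb Ee^{\phi(V)}\le1+\lambda/s=e^{K_s/2}$. For $t>K_s$ we have $t^2\le3e^{t/2}\le3e^{t-K_s/2}$. Hence
$$m_2\le K_sm+3\le(K_s+3)(m+1)^2.\tag{14}$$
The terms of $S(z)$ are independent, so $\operatorname{Var}S(z)\le m_2/n$.

Let $T_{ij}=(z/\widetilde V_{ij})\,\phi(\widetilde V_{ij})$. Then $0\le T_{ij}\le\lambda$, so $\mathbb ET_{ij}^2\le\lambda sm$. By Cauchy–Schwarz and (5),
$$\mathbb E[T_{ij}\mid X_i]^2\le\mathbb E\Big[\frac z{\widetilde V_{ij}}\,\Big|\,X_i\Big]\,\mathbb E\Big[\frac z{\widetilde V_{ij}}\phi(\widetilde V_{ij})^2\,\Big|\,X_i\Big]\le s\,\mathbb E\Big[\frac z{\widetilde V_{ij}}\phi(\widetilde V_{ij})^2\,\Big|\,X_i\Big].$$
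Applying (4) to $\phi^2$, the right side has expectation $s^2m_2$. Two distinct terms with the same $i$ are independent given $X_i$, so their covariance is at most $s^2m_2$. The same holds for two terms with the same $j$, by the other conditional bound in (5). Terms that share neither index are independent. Therefore
$$\operatorname{Var}T(z)\le\frac{\lambda sm}{n^2}+\frac{2s^2m_2}n.$$

By Chebyshev's inequality, (14), $s\le2$ and $4m\le(m+1)^2$, the event (13) fails with probability at most
$$\frac{144(K_s+3)}{\varepsilon^2n}+\frac{8\lambda}{\varepsilon^2n^2}\le0.02.\qquad∎$$

*Proof of Theorem 2.2.* For $\frac14\le s\le2$ we have $K_s\le2\ln(1+n^2)$. For large $C_0$, the hypothesis $n\ge C_0\varepsilon^{-2}\ln(1/\varepsilon)$ therefore lets us apply Lemma 7.1 at any such $s$.

For part 1, take $s=1$. On the event (13), both $S(Z)$ and $T(Z)$ are at most $m+\frac\varepsilon4(m+1)$. Both $(1+\varepsilon)S(Z)+\varepsilon$ and $(1+\varepsilon)T(Z)+\varepsilon$ are at least
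$$m+\varepsilon(m+1)-(1+\varepsilon)\frac\varepsilon4(m+1)\ge m+\frac\varepsilon2(m+1).$$
Thus $Z$ belongs to both sets in step 3 of Algorithm 2, and $Z_-\le Z\le Z_+$.

For the other parts we need a lower bound on $m$. The function $t\mapsto\ln(1+(\lambda/s)e^{-t})$ is convex and decreasing. Theorem 2.1 with $\eta=\frac12$ and Jensen's inequality give
$$m\ge\frac12\ln\Big(1+\frac\lambda se^{-\mathcal I-1/2}\Big).$$
In particular,
$$m\ge1\qquad\text{whenever}\qquad s\le s_*:=\lambda e^{-\mathcal I-3}.\tag{15}$$

Suppose that $s\le\min\{1-3\varepsilon,s_*\}$ and that (13) holds. Then
$$(1+\varepsilon)T(z)+\varepsilon\le m\big[(1+\varepsilon)(1-\tfrac52\varepsilon)+\varepsilon\big]<m(1-\tfrac\varepsilon2)\le S(z).$$
By monotonicity, the same strict inequality holds at every smaller $z$. So $Z_-\ge sZ$.

For part 2, take $s=\min\{1-3\varepsilon,s_*\}$. Either $s\ge\frac14$, or $s=s_*$ and $K_s\le2\mathcal I+8$. In both cases the hypotheses on $n$ let us apply Lemma 7.1. Since $s_*=\varepsilon^2n^2e^{-\mathcal I}/(800e^3)$, part 2 follows.

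In part 3 we have $s_*\ge2$ for large $C_0$. The argument above with $s=1-3\varepsilon$ gives the bound on $Z_-$. Now take $s=1+4\varepsilon$. By (15), on the event (13),
$$T(z)\ge m(1+\tfrac72\varepsilon)>m\big[(1+\varepsilon)(1+\tfrac\varepsilon2)+\varepsilon\big]\ge(1+\varepsilon)S(z)+\varepsilon.$$
By monotonicity, $Z_+\le(1+4\varepsilon)Z$. The two events hold together with probability at least $0.96$. ∎

### 7.3 Smoothed and discrete distributions

*Proof of Corollary 2.4.* Take $\Theta=X_0$ and $\pi_\theta=N(\theta,\sigma^2I_d)$. As in [LLT22, Lemma 5.2], we split the support at the scale of the noise. Let $B$ be the index of the first covering ball that contains $X_0$, and let $c_B$ be its center. Then
$$\begin{aligned}\mathcal I&=I(B;X)+I(X_0;X\mid B)\\&\le\ln\mathcal N+\mathbb E\operatorname{KL}\big(N(X_0,\sigma^2I_d)\,\|\,N(c_B,\sigma^2I_d)\big)\le\ln\mathcal N+\tfrac12.\qquad∎\end{aligned}$$

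*Proof of Corollary 2.5.* Take $Q=\{0,1\}^d$ and $L=d$, and let a level-$\ell$ cell fix the first $\ell$ coordinates. Replace volume by counting measure, and let the proposal flip a uniformly random coordinate. The arguments of Sections 4, 5 and 7.2 apply unchanged.

The leaves are single points, so $\alpha(\pi)=0$. The assumed Poincaré inequalities and (2) give (6) for every $\zeta>0$. Take $\zeta=(\eta/(18d))^8$ and $N=\lceil4\Lambda/\zeta\rceil$. ∎

## 8 Lower bounds

We hide the components at random positions. This reduces the problem to the coincidence bounds familiar from the atomic case [MPX07, BT22].

*Proof of Theorem 2.3.* There are at least $2^dk$ available cubes. For $1\le j\le k$, let $f_j$ be the indicator of the union of $j$ distinct cubes chosen uniformly at random. Its normalizing constant is $j$.

Consider the simulated oracle that answers $1$ exactly on the cubes containing a sample. Condition on the samples and on the algorithm's randomness. This fixes the queries of the simulated run. The unsampled cubes of $f_j$ form a uniformly random subset of the remaining cubes, so each query meets one with probability at most $2^{-d}$. The real and simulated runs therefore agree with probability at least $0.99$.

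The simulated run depends on $f_j$ only through the samples. Let $\nu_j$ be their joint law, averaged over $f_j$. It has a sequential description. If $u$ distinct cubes have been seen, then with probability $u/j$ the next sample is uniform on their union. Otherwise it is uniform on the union of all the other available cubes.

The laws of the outputs on $f_k$ and $f_j$ are thus within total variation distance $0.02+\operatorname{TV}(\nu_j,\nu_k)$. If the acceptable answers for $Z=j$ and $Z=k$ are disjoint, success on all of $\mathcal F_k$ forces this distance to be at least $\frac13$. It suffices to find such a $j$ with $\operatorname{TV}(\nu_j,\nu_k)\le0.1$.

For part 1, suppose that $\gamma k>5n^2$, and take $j=5n^2$. The intervals $[\gamma j,j]$ and $[\gamma k,k]$ are disjoint. Conditioned on the samples lying in distinct cubes, $\nu_j$ and $\nu_k$ coincide. Under either law this event fails with probability at most $n^2/(2j)=0.1$. Hence $\operatorname{TV}(\nu_j,\nu_k)\le0.1$.

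For part 2, suppose that $n<\sqrt k/(40\varepsilon)$, and take $j=k-\lceil2\varepsilon k\rceil$. Then $(1+\varepsilon)j<(1-\varepsilon)k$, so the acceptable answers are disjoint. Since $k\ge\varepsilon^{-2}$, we have $k/j-1\le5\varepsilon$ and $n\le k/2$. For $1\le u<n$,
$$\operatorname{KL}\big(\operatorname{Ber}(u/j)\,\|\,\operatorname{Ber}(u/k)\big)\le\frac{(u/j-u/k)^2}{(u/k)(1-u/k)}\le\frac{50\varepsilon^2u}k.$$
At most $t-1$ cubes have been seen before the $t$-th sample, so the chain rule gives $\operatorname{KL}(\nu_j\|\nu_k)\le25\varepsilon^2n^2/k\le\frac1{64}$. By Pinsker's inequality, $\operatorname{TV}(\nu_j,\nu_k)\le0.1$. ∎
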